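# On the Treewidth of Order-Preserving Translations from Logic Programs to Abstract Dialectical Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alcântara, Sá and Acosta-Guadarrama translated each Normal Logic Program (NLP) into an Abstract Dialectical Framework (ADF) whose complete models are the partial stable models of the program. Their translation can turn a tree-shaped program into a dense framework. We ask how much structure a translation can keep if it may add statements but must respect the information ordering of the models. We prove that programs of treewidth $w$ then need frameworks of treewidth $2^{\Theta(w)}$ in the worst case. The lower bound uses no complexity assumption, and it allows any number of new statements and arbitrary acceptance conditions. It also holds when only the well-founded model must be preserved, provided that input atoms can be set to true or unknown after the translation. The hard programs have size triply exponential in $w$. The upper bound is attained by Dung frameworks and covers partial stable, well-founded, regular and stable models. If the ordering is ignored, treewidth 3 suffices for a one-to-one correspondence between partial stable and complete models.

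## 1 Introduction

Logic programming and formal argumentation have been compared since Dung (1995) introduced Abstract Argumentation Frameworks (AAFs). The comparison was extended to partial stable models by Wu et al. (2009), and to the semantics derived from them by Caminada et al. (2015).

For Abstract Dialectical Frameworks (Brewka and Woltran 2010; Brewka et al. 2013), Alcântara et al. (2019) obtained an exact match. They map a program $P$ to a framework $\Xi(P)$ with only attacking links, whose complete models are the partial stable models of $P$. Both sides carry the same information ordering. Hence the least models (well-founded and grounded) correspond, and so do the maximal ones (regular and preferred).

The translation $\Xi$ unfolds all positive dependencies, which destroys the structure of the program. This matters because argumentation algorithms exploit small treewidth (Dvořák et al. 2012). For stable models, auxiliary atoms make positive dependencies cheap to remove: Hecher (2022) reduces programs of treewidth $w$ to propositional formulas of treewidth $O(w\log w)$. One might hope for a similar improvement of $\Xi$.

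In this work we show that there is none. We say that an ADF *simulates* a program if its complete models restrict to partial stable models, and the partial stable models can be lifted back in an order-preserving way. Our results are the following.

- For every $k\ge2$ there is a program of treewidth at most $12k+4$, and of size triply exponential in $k$, such that every ADF simulating it has treewidth at least $2^k-2$. Only the graph of links is measured, so the bound does not depend on how acceptance conditions are written.
- The same bound holds for any ADF whose grounded model gives the well-founded model under every setting of designated input atoms to true or unknown.
- Every program of treewidth $w$ is simulated by an AAF of treewidth at most $29\cdot2^w$.

Section 2 recalls the two formalisms. Section 3 introduces simulations and gives the upper bound, and Section 4 presents the lower bound. Section 5 discusses earlier work, and Section 6 concludes. All proofs are in Appendix A.

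## 2 Background

### 2.1 Abstract Dialectical Frameworks

An *interpretation* maps a finite set to $\{\mathbf t,\mathbf f,\mathbf u\}$. The *information ordering* is given by $\mathbf u<_i\mathbf t$ and $\mathbf u<_i\mathbf f$, and it is extended pointwise. The *truth ordering* is $\mathbf f<_t\mathbf u<_t\mathbf t$. We sometimes write an interpretation as the set of literals it makes true.

**Definition 1 (Brewka and Woltran 2010; Brewka et al. 2013).** An *ADF* $D$ consists of a finite set $S$ of statements, a set $L\subseteq S\times S$ of links, and for each $s\in S$ an acceptance formula $\varphi_s$ over $\mathit{par}(s)=\{r\mid(r,s)\in L\}$. We write $s[\varphi_s]$.

For an interpretation $v$ over $S$, the value $\Gamma_D(v)(s)$ is $\mathbf t$ if all two-valued extensions of $v$ satisfy $\varphi_s$, is $\mathbf f$ if none does, and is $\mathbf u$ otherwise. The *complete models* of $D$ are the fixpoints of $\Gamma_D$. The $\le_i$-least one is *grounded*, and the $\le_i$-maximal ones are *preferred*.

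The operator is local and monotone:

$$\text{if } v\le_i v' \text{ on } \mathit{par}(s),\text{ then }\ \Gamma_D(v)(s)\le_i\Gamma_D(v')(s).\tag{1}$$

An *AAF* is an ADF in which each $\varphi_s$ is the conjunction of the negations of the parents of $s$, called its *attackers*. AAFs belong to the attacking fragment $\mathit{ADF}^+$ of Alcântara et al. (2019). In an AAF, $\Gamma_D(v)(s)$ is the value of $\varphi_s$ in Kleene's strong logic, and the *stable models* are the two-valued complete models.

### 2.2 Normal Logic Programs

An *NLP* $P$ is a finite set of rules $a\leftarrow a_1,\dots,a_m,\mathtt{not}\ b_1,\dots,\mathtt{not}\ b_n$. Its set of atoms is $\mathit{HB}_P$. For $F\subseteq\mathit{HB}_P$, such a rule is *$F$-active* if $b_1,\dots,b_n\in F$. Let $\mathit{Der}_P(F)$ be the set of atoms derivable from the $F$-active rules after their default literals are deleted.

**Definition 2 (after Przymusinski 1990).** For an interpretation $I$ over $\mathit{HB}_P$, define $\Omega_P(I)$ by

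$$\begin{aligned}\Omega_P(I)(a)=\mathbf t&\iff a\in\mathit{Der}_P(\{b\mid I(b)=\mathbf f\}),\\ \Omega_P(I)(a)\ne\mathbf f&\iff a\in\mathit{Der}_P(\{b\mid I(b)\ne\mathbf t\}).\end{aligned}\tag{2}$$

The *partial stable models* (PSMs) of $P$ are the fixpoints of $\Omega_P$. The $\le_i$-least PSM is *well-founded*, the $\le_i$-maximal ones are *regular*, and the two-valued ones are *stable*.

### 2.3 Treewidth

A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called *bags*. Every edge must lie inside a bag, and the bags containing any given vertex must form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* of the graph is the least possible width.

We write $\mathit{tw}(P)$ for the treewidth of the graph joining two atoms when they occur in a common rule. We write $\mathit{tw}(D)$ for the treewidth of $(S,L)$, ignoring directions and loops.

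## 3 Order-Preserving Simulations

We first state what is required of a translation that may add statements.

**Definition 3 (Simulation).** An ADF $D$ with $\mathit{HB}_P\subseteq S$ *simulates* $P$ if

1. the restriction to $\mathit{HB}_P$ of every complete model of $D$ is a PSM of $P$; and
2. each PSM $I$ can be extended to a complete model $\lambda(I)$ of $D$, in such a way that $I\le_i I'$ implies $\lambda(I)\le_i\lambda(I')$.

The simulation is *exact* if restriction is an isomorphism of the $\le_i$-ordered sets of complete models and PSMs.

An exact simulation matches the grounded model with the well-founded model, and preferred models with regular models. The main theorem of Alcântara et al. (2019) implies that $\Xi(P)$ simulates $P$ exactly.

**Example 1.** Consider the program

$$e\leftarrow\mathtt{not}\ \bar e\qquad \bar e\leftarrow\mathtt{not}\ e\qquad a\leftarrow\mathtt{not}\ e\qquad a\leftarrow b\qquad b\leftarrow a.$$

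Its PSMs are $\emptyset$, $\{e,\neg\bar e,\neg a,\neg b\}$ and $\{\neg e,\bar e,a,b\}$. The ADF $e[\neg\bar e]$, $\bar e[\neg e]$, $a[\neg e\vee b]$, $b[a]$ has the same graph as the program. It does not simulate the program, because its complete model $\{e,\neg\bar e\}$ leaves the unfounded loop unknown. In $\Xi(P)$ the loop is unfolded to $a[\neg e]$ and $b[\neg e]$.

**Example 2.** Let $P$ consist of $a_i\leftarrow\mathtt{not}\ b_i$ for $1\le i\le2n$ and $a_i\leftarrow a_{i-1}$ for $1<i\le2n$. Then $\mathit{tw}(P)=1$. In $\Xi(P)$ we have $a_i[\neg b_1\vee\dots\vee\neg b_i]$. Its graph contains $K_{n,n}$, so $\mathit{tw}(\Xi(P))\ge n$.

With new statements, the treewidth can be bounded independently of the size of the program.

**Theorem 1.** *Every NLP $P$ of treewidth $w$ is simulated exactly by an AAF of treewidth at most $29\cdot2^w$ with $O(2^w|\mathit{HB}_P|+|P|)$ statements. Restriction also matches the stable models of the AAF one-to-one with those of $P$.*

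The ordering condition in Definition 3 cannot be omitted from a lower bound, because a single acceptance condition can check an entire model.

**Proposition 2.** *For every NLP $P$ there is an ADF of treewidth at most 3 whose complete models restrict one-to-one onto the PSMs of $P$.*

In that ADF, all complete models other than the grounded one are preferred. So it does not preserve regular models in general.

## 4 An Exponential Lower Bound

The hard program is a long row of cells. Consecutive cells share $2k$ atoms, and exponentially many potential positive loops run through those atoms.

Fix $k\ge2$ and put

$$R=2^k-1,\qquad M=(R+2)^R,\qquad J=5MR,\qquad T=6RJ^R,\qquad N=2^{T^2}.$$

List the nonempty subsets of $\{1,\dots,k\}$ as $B_1,\dots,B_R$ in order of non-increasing size. Then

$$i<j\ \text{ implies }\ B_i\not\subseteq B_j.\tag{3}$$

A *channel* is a pair $c=(r,j)\in\{1,\dots,R\}^2$, with *row* $r$ and *column* $j$. Its *code* is $W_c=B_r\cup\{k+z\mid z\in B_j\}$.

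**Definition 4 (The program $P_k$).** For $0\le i\le N$, let $A_i=\{a_{i,1},\dots,a_{i,2k}\}$ be a set of atoms. For each channel $c$, each *cell* $i\in\{1,\dots,N\}$ has three atoms called *switches*. Each switch has a *scope*:

| switch | scope |
|---|---|
| $\mathit{open}(i,c)$ | $\{a_{i,z} : z\in W_c\}$ |
| $\mathit{pass}(i,c)$ | $\{a_{i-1,z},\,a_{i,z} : z\in W_c\}$ |
| $\mathit{close}(i,c)$ | $\{a_{i-1,z} : z\in W_c\}$ |

List the switches of cell $i$ as $e_{i,1},\dots,e_{i,3R^2}$, and call $e_{i,1}$ the *leader* of the cell. For each switch $e=e_{i,l}$, the program $P_k$ contains

$$\begin{array}{ll}e\leftarrow\mathtt{not}\ \bar e,&\bar e\leftarrow\mathtt{not}\ e,\\ d_e\leftarrow\mathtt{not}\ e,&d_e\leftarrow\mathtt{not}\ e_{i,1},\\ h_e\leftarrow\mathtt{not}\ e,\qquad&h_e\leftarrow a\quad\text{for each }a\text{ in the scope of }e.\end{array}$$

For each cell $i$, each $a\in A_{i-1}\cup A_i$ and each switch $e=e_{i,l}$, it also contains

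$$\begin{array}{ll}g_{i,0,a}\leftarrow,&\\ g_{i,l,a}\leftarrow g_{i,l-1,a},\,h_e\quad&\text{if }a\text{ is in the scope of }e,\\ g_{i,l,a}\leftarrow g_{i,l-1,a}&\text{otherwise},\\ a\leftarrow g_{i,3R^2,a}.&\end{array}$$

The $g$-atoms only split a long conjunction. Cell $i$ derives $a$ once $h_e$ has been derived for all its switches $e$ that have $a$ in their scope.

**Lemma 3.** *The program $P_k$ has the following properties.*

*(a) Each body has at most two literals, and $P_k$ has a tree decomposition of width $12k+4$ whose tree is a path.*

*(b) Each assignment of truth values to the switches extends to exactly one PSM. For a set $x$ of switches, let $I_x$ be the PSM in which the switches in $x$ are true and the others are unknown. Then $x\subseteq y$ implies $I_x\le_i I_y$.*

*(c) The atom $d_e$ is false in $I_x$ iff $x$ contains both $e$ and the leader of its cell.*

*(d) The set of atoms of $A_{i-1}\cup A_i$ that are false in $I_x$ is a union of scopes of switches of cell $i$ that belong to $x$.*

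*(e) Suppose $i<i'$ and $x$ contains $\mathit{open}(i,c)$, $\mathit{close}(i',c)$ and all $\mathit{pass}(j,c)$ with $i<j<i'$. Then all atoms in the scopes of these switches are false in $I_x$.*

We can now state the main result.

**Theorem 4.** *For $k\ge2$, every ADF that simulates $P_k$ has treewidth at least $2^k-2$.*

The idea is as follows. When switches are turned on one after another, a separator with fewer than $R$ statements changes its values fewer than $R$ times. We open the channels of one row in turn, letting each run farther than the last. Some channel then causes no change at the separator next to the opening. For that channel the framework must carry information from the closing end instead, so closing it *without* opening it changes every separator in a long interval. We repeat this inside that interval with the next row. After $R$ rows, some separator has changed $R$ times.

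The same argument applies to the well-founded semantics alone, when the switches are treated as inputs. For a set $x$ of switches, obtain $P_k^x$ from $P_k$ by replacing the rule with head $e$, for each switch $e$, by the fact $e\leftarrow$ if $e\in x$ and by $e\leftarrow\mathtt{not}\ e$ otherwise. Likewise, obtain $D^x$ from an ADF $D$ by setting $e[\mathbf t]$ for $e\in x$ and $e[\neg e]$ for the other switches.

**Theorem 5.** *Let $k\ge2$, and let $D$ be an ADF whose statements include the atoms of $P_k$. Suppose that, for every set $x$ of switches, the grounded model of $D^x$ restricts to the well-founded model of $P_k^x$. Then $\mathit{tw}(D)\ge2^k-2$.*

Theorems 1 and 4 and Lemma 3(a) determine the cost of simulation up to the constant in the exponent.

**Corollary 6.** *Let $\theta(w)$ be the least number such that every NLP of treewidth at most $w$ is simulated by an ADF of treewidth at most $\theta(w)$. For $w\ge28$,*

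$$2^{\lfloor(w-4)/12\rfloor}-2\ \le\ \theta(w)\ \le\ 29\cdot2^w.$$

*The same bounds hold if the simulation must be exact, or if the target must be an $\mathit{ADF}^+$ or an AAF.*

## 5 Related Works

### 5.1 From Logic Programming to Argumentation

Wu et al. (2009) and Caminada et al. (2015) use derivations as arguments. Alcântara et al. (2019) merge all derivations of an atom into one statement, and Alcântara et al. (2024) do the same for frameworks with collective attacks. These works establish semantic correspondences and do not bound treewidth. Corollary 6 shows that the worst-case cost of a simulation is $2^{\Theta(w)}$ whether one allows only single attacks, or also collective attacks, supports and arbitrary acceptance conditions.

### 5.2 Removing Positive Loops

For stable models, Lifschitz and Razborov (2006) proved, under a complexity assumption, that translating programs into formulas over the same atoms needs superpolynomial size. Janhunen (2006) showed that positive body literals cannot be removed by faithful modular translations, and gave a subquadratic non-modular translation with new atoms.

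The closest result on treewidth is that of Hecher (2022). His reduction to propositional satisfiability has treewidth $O(w\log w)$, and he shows that this is essentially optimal under the Exponential Time Hypothesis. Our lower bound concerns a stronger, three-valued notion of equivalence. It is exponential and unconditional, and it places no limit on the running time of the translation. We know of no earlier superpolynomial treewidth lower bound for simulations.

### 5.3 Sources of the Techniques

Theorem 1 is standard dynamic programming over a tree decomposition, written as an AAF. It is close in spirit to the rewriting of cyclic circuits of bounded treewidth into acyclic ones by Amarilli et al. (2017). Gluing solutions along a separator, as in Lemma 9, is the classical crossing-sequence idea (Hennie 1965). The new ingredients are the program $P_k$ and the chain of inputs that forces one separator to change exponentially often.

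## 6 Conclusions and Future Works

Logic programs and attacking frameworks have the same three-valued semantics, but order-preserving translations from programs to frameworks must increase treewidth exponentially in the worst case. New statements reduce the unbounded loss of $\Xi$ to $2^{O(w)}$, and no choice of acceptance conditions reduces it to $2^{o(w)}$.

Three questions remain open.

- The programs $P_k$ are very large, so our proof does not exclude a bound that is polynomial in $w$ and in the logarithm of the program size.
- The constant in the exponent of Corollary 6 is only known to lie between $1/12$ and $1$.
- Theorem 1 makes no claim about $L$-stable models, which $\Xi$ also preserves. Preserving them as well may cost more.

## Appendix A Proofs of Theorems

### A.1 Theorems and Proofs from Section 3

**Proof of Theorem 1.** Take a tree decomposition of width $w$ with $O(|\mathit{HB}_P|)$ nodes, each of degree at most three. Write $V_\tau$ for the bag of a node $\tau$. The atoms of a rule form a clique, so we can assign each rule to a node whose bag contains them. For each atom $a$, choose a node $\tau_a$ whose bag contains $a$.

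A set of atoms *violates* a rule if it contains the positive body but not the head. Thus $a\in\mathit{Der}_P(F)$ iff every set that omits $a$ violates an $F$-active rule.

The AAF has four kinds of statements.

- For each rule $\rho$, a statement $\mathit{act}(\rho)$. It is attacked by the atoms negated in $\rho$.
- For each node $\tau$, each $Y\subseteq V_\tau$, and each $\sigma$ that is a neighbour of $\tau$ or the symbol $\star$, a statement $\mathit{free}(\tau,\sigma,Y)$. It is attacked by $\mathit{act}(\rho)$ for the rules $\rho$ assigned to $\tau$ that $Y$ violates, and by $\mathit{blk}(\tau,\sigma',Y)$ for the neighbours $\sigma'\neq\sigma$ of $\tau$.
- For each node $\tau$, each $Y\subseteq V_\tau$ and each neighbour $\sigma$ of $\tau$, a statement $\mathit{blk}(\tau,\sigma,Y)$. It is attacked by all $\mathit{free}(\sigma,\tau,Y')$ with $Y'\cap V_\tau=Y\cap V_\sigma$.
- Each atom $a$. It is attacked by all $\mathit{free}(\tau_a,\star,Y)$ with $a\notin Y$.

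The links among the new statements are acyclic. So every interpretation $I$ of $\mathit{HB}_P$ has exactly one extension $\hat I$ that satisfies the fixpoint equations of the new statements. The map $I\mapsto\hat I$ is $\le_i$-monotone and preserves two-valuedness. It therefore suffices to prove $\hat I(\varphi_a)=\Omega_P(I)(a)$ for every atom $a$.

First give the $\mathit{act}$ statements Boolean values, making $\mathit{act}(\rho)$ true iff $\rho$ is $F$-active. We claim that $\mathit{free}(\tau,\sigma,Y)$ evaluates to true iff some $Z\subseteq\mathit{HB}_P$ with $Z\cap V_\tau=Y$ violates no $F$-active rule assigned to the side of the edge $\tau\sigma$ that contains $\tau$. For $\sigma=\star$, that side is the whole tree.

We use induction on the size of the side. The statement is true iff $Y$ violates no active rule at $\tau$ and each branch $\sigma'\ne\sigma$ has a witness agreeing with $Y$ on $V_\tau\cap V_{\sigma'}$. Such witnesses combine into one set $Z$, because an atom occurring in bags both inside and outside a branch lies in that intersection. Conversely, $Z$ is a witness for every branch. This proves the claim. Hence $\varphi_a$ evaluates to true iff $a\in\mathit{Der}_P(F)$.

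By De Morgan's laws, $\hat I(\varphi_a)$ is computed from the values of the $\mathit{act}$ statements by minima and maxima in $\le_t$. The tests "$=\mathbf t$" and "$\ne\mathbf f$" commute with these operations. Applied to $\mathit{act}(\rho)$, they say that $\rho$ is $F$-active for $F=\{b\mid I(b)=\mathbf f\}$ and for $F=\{b\mid I(b)\ne\mathbf t\}$, respectively. By (2), $\hat I(\varphi_a)=\Omega_P(I)(a)$.

Each node $\tau$ owns at most $7\cdot2^{w+1}$ statements $\mathit{free}(\tau,\cdot,\cdot)$ and $\mathit{blk}(\tau,\cdot,\cdot)$. Root the tree, and add to each bag the statements owned by its node and by the parent node. For each rule $\rho$, attach to its node a new leaf holding the enlarged bag together with $\mathit{act}(\rho)$. This is a tree decomposition of the AAF, of width at most $28\cdot2^w+w+1\le29\cdot2^w$. ∎

**Proof of Proposition 2.** Let $I_0$ be the well-founded model. Add statements $\mathit{und}$ and $\mathit{ok}$, and three *guesses* $a^{\mathbf t},a^{\mathbf f},a^{\mathbf u}$ for each atom $a$. Encode an interpretation $I$ by making the guesses $a^{I(a)}$ true and all other guesses false. Let $\chi$ be a formula over the guesses that is satisfied exactly by the encodings of the PSMs other than $I_0$. Put

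$$\mathit{und}[\neg\mathit{und}],\qquad \mathit{ok}[\mathit{und}\vee\chi],\qquad g[(\mathit{ok}\wedge g)\vee(\neg\mathit{ok}\wedge\mathit{und})]\ \text{ for each guess } g.$$

An atom $a$ gets the constant condition $I_0(a)$ if $I_0(a)\ne\mathbf u$. Otherwise it gets $a^{\mathbf t}\vee(\mathit{und}\wedge\neg a^{\mathbf f})$.

In a complete model $\mathit{und}$ is unknown, so $\mathit{ok}$ is not false. If $\mathit{ok}$ is unknown, all guesses are unknown and the atoms take their values from $I_0$. This gives one complete model.

If $\mathit{ok}$ is true, all two-valued extensions of the guesses satisfy $\chi$. No two encodings differ in exactly one guess, so the guesses are two-valued and encode a PSM $I\ne I_0$. Since $I_0\le_i I$, the atoms take their values from $I$. Each such $I$ gives one complete model.

Deleting $\mathit{und}$ and $\mathit{ok}$ leaves a forest, so the treewidth is at most 3. ∎

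### A.2 Theorems and Proofs from Section 4

**Proof of Lemma 3.**

(a) For $e=e_{i,l}$, take the bag consisting of $A_{i-1}\cup A_i$, all atoms $g_{i,l-1,a}$ and $g_{i,l,a}$, and $e,\bar e,d_e,h_e,e_{i,1}$. It has at most $12k+5$ atoms. Order these bags lexicographically by $(i,l)$. Every rule lies in a bag, and every atom occupies consecutive bags.

(b) Only the atoms $e$ and $\bar e$ occur negated, so their values in $I$ determine $\Omega_{P_k}(I)$. By (2), the dependence is $\le_i$-monotone. The fixpoint equations for these atoms say exactly that $I(\bar e)=\neg I(e)$. Both claims follow.

By (2), a $d$-, $h$-, $g$- or $a$-atom is false in $I_x$ iff it cannot be derived when $\mathtt{not}\ e$ is taken to hold exactly for the switches $e\notin x$. This gives (c).

(d) If $a\in A_{i-1}\cup A_i$ is not derivable, then $h_e$ is not derivable for some switch $e$ of cell $i$ with $a$ in its scope. Hence $e\in x$, and no atom in the scope of $e$ is derivable.

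(e) The union of the scopes is $U=\{a_{j,z}\mid i\le j<i',\ z\in W_c\}$. Suppose $a_{j,z}$ is the first atom of $U$ to be derived. It is derived by cell $j$ or cell $j+1$. In either case it lies in the scope of the listed switch $e$ of that cell, so $h_e$ was derived earlier. Since $e\in x$, an atom in the scope of $e$ was derived earlier still. That atom is in $U$, a contradiction. ∎

Theorems 4 and 5 both follow from the next proposition.

**Proposition 7.** *Let $D$ be an ADF whose statements include the atoms of $P_k$. Suppose that*

*(H1) for each set $x$ of switches there is a complete model $\lambda(x)$ extending $I_x$, and $x\subseteq y$ implies $\lambda(x)\le_i\lambda(y)$;*

*(H2) for each $x$, every complete model that agrees with $I_x$ on the switches makes false every atom that is false in $I_x$.*

*Then $\mathit{tw}(D)\ge R-1$.*

**Proof of Theorem 4.** Put $\lambda(x)=\lambda(I_x)$. By Lemma 3(b), condition 2 of Definition 3 gives (H1), and condition 1 gives (H2). ∎

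**Proof of Theorem 5.** Obtain $D'$ from $D$ by setting $e[e]$ for each switch $e$, with $e$ as its only parent. Then $\mathit{tw}(D')\le\mathit{tw}(D)$. The complete models of $D^x$ are exactly the complete models of $D'$ that agree with $I_x$ on the switches. The only PSM of $P_k^x$ is $I_x$.

Let $\lambda(x)$ be the grounded model of $D^x$. It extends $I_x$ and lies below all complete models of $D^x$, so $D'$ satisfies (H2).

For (H1), let $x\subseteq y$, and iterate $\Gamma_{D^x}$ and $\Gamma_{D^y}$ from the everywhere unknown interpretation. The limits are $\lambda(x)$ and $\lambda(y)$. The switches outside $x$ stay unknown in the first sequence, and all other statements have the same conditions in both frameworks. By induction and (1), each term of the first sequence lies below the corresponding term of the second. So Proposition 7 applies to $D'$. ∎

It remains to prove Proposition 7. Assume, for a contradiction, that $D$ has a tree decomposition whose bags all have fewer than $R$ statements. We repeatedly use the following fact.

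$(\ast)$ *Along a $\le_i$-increasing sequence of interpretations, the restriction to a set $X$ changes at most $|X|$ times.*

#### Step 1: Laying the framework out on a line

The decomposition of $D$ need not resemble that of $P_k$. Steps 1 to 3 find a part where the two are aligned.

A *gap* is a number in $\mathbb Z+\frac12$. Suppose each statement is given a nonempty interval of integers, called its *span*. A gap $\gamma$ then divides the statements into three sets:

- $\mathit{Left}(\gamma)$, those whose span lies entirely below $\gamma$;
- $\mathit{Right}(\gamma)$, those whose span lies entirely above $\gamma$;
- $X(\gamma)$, the rest.

**Lemma 8.** *One can choose spans, cells $i_1<\dots<i_T$, integers $\pi_1<\dots<\pi_T$, gaps $\gamma_0<\dots<\gamma_J$ and a set $Q$ of statements such that*

*(a) linked statements have intersecting spans, and $|X(\gamma)|<R$ for every gap $\gamma$;*

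*(b) each $\pi_j$ lies in the span of the leader of cell $i_j$;*

*(c) at least $6R$ of the $\pi_j$ lie between any two consecutive chosen gaps;*

*(d) $X(\gamma_m)\cap X(\gamma_n)=Q$ whenever $m<n$.*

*Proof.* By duplicating bags, we may assume that the tree is rooted, that each node has at most two children, and that each of the $N$ leaders has its own designated leaf whose bag contains it.

Walk down from the root, always moving to a child whose subtree has the most designated leaves. Their number drops only at nodes where both children have some, and then by a factor of at most two. So the path has at least $\log_2N=T^2$ such nodes. At each of them, pick a designated leaf in the subtree that the path does not enter, and record its cell.

A sequence of more than $(T-1)^2$ distinct numbers has a monotone subsequence of length $T$ (Erdős and Szekeres 1935). Take such a subsequence of the recorded cells. Number the nodes of the path consecutively, in the direction that makes it increasing. This gives the cells $i_j$ and their nodes $\pi_j$.

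Project each tree node to the nearest node of the path. Let the span of $s$ be the projection of the subtree of bags containing $s$. This is an interval, (b) holds, and linked statements have intersecting spans. If a span contains two consecutive nodes of the path, then $s$ lies in the bags of both. This proves (a).

A *window of order $h$* is a pair of gaps $\gamma<\gamma'$ with exactly $6RJ^h$ of the $\pi_j$ between them. Its *kernel* is $X(\gamma)\cap X(\gamma')$. Start with a window of order $R$. Divide the current window into $J$ consecutive windows of the next lower order. Their kernels contain the current kernel, since spans are intervals. If one of them has a strictly larger kernel, move to it and repeat.

Kernels have fewer than $R$ elements, so we move at most $R-1$ times and stop at a window of order at least one. Its subdivision and its kernel $Q$ satisfy (c), and they satisfy (d) for $n=m+1$. The general case of (d) follows because spans are intervals. ∎

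Call the cells $i_j$ *marked*. The marked cells whose points $\pi_j$ lie between two consecutive chosen gaps form a *block*.

#### Step 2: Two changes that interact must reach a separator

The statements of $Q$ may have parents anywhere, so we first make their values constant.

Divide the $J=5MR$ blocks into $R$ consecutive groups of $5M$ blocks. Let $E_0=\emptyset$, and let $E_\rho$ consist of all switches of all cells up to and including the last marked cell of group $\rho$. Since $|Q|<R$, fact $(\ast)$ gives a group $\rho$ such that $\lambda(E_{\rho-1})$ and $\lambda(E_\rho)$ agree on $Q$. Write $E^-=E_{\rho-1}$ and $E^+=E_\rho$.

From now on we use only this group, and we renumber its gaps as $\gamma_0,\dots,\gamma_{5M}$. By (H1), all $\lambda(x)$ with $E^-\subseteq x\subseteq E^+$ agree on $Q$. Every cell from the first to the last marked cell of the group has all its switches in $E^+\setminus E^-$. None of these switches is in $Q$, since each has different values in $\lambda(E^-)$ and $\lambda(E^+)$.

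**Lemma 9.** *Let $m<n$ and $E^-\subseteq x\subseteq E^+$. Let $\alpha\subseteq E^+\cap\mathit{Left}(\gamma_m)$ and $\beta\subseteq E^+\cap\mathit{Right}(\gamma_n)$. Suppose some atom is false in $I_{x\cup\alpha\cup\beta}$, but in neither $I_{x\cup\alpha}$ nor $I_{x\cup\beta}$. Then $\lambda(x\cup\alpha)$ differs from $\lambda(x)$ on $X(\gamma_m)$, or $\lambda(x\cup\beta)$ differs from $\lambda(x)$ on $X(\gamma_n)$.*

*Proof.* Write $v_0=\lambda(x)$, $v_1=\lambda(x\cup\alpha)$, $v_2=\lambda(x\cup\beta)$ and $v_3=\lambda(x\cup\alpha\cup\beta)$. Suppose $v_1=v_0$ on $X(\gamma_m)$ and $v_2=v_0$ on $X(\gamma_n)$.

Let $v$ equal $v_1$ on $\mathit{Left}(\gamma_m)$, $v_2$ on $\mathit{Right}(\gamma_n)$, and $v_0$ elsewhere. Using (1), we check that $\Gamma_D(v)(s)=v(s)$ for every statement $s$.

- Let $s\in\mathit{Left}(\gamma_m)$. Then $s$ and its parents lie in $\mathit{Left}(\gamma_m)\cup X(\gamma_m)$, where $v$ equals the complete model $v_1$. The case $s\in\mathit{Right}(\gamma_n)$ is symmetric.
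- Let $s\in Q$. We have $v_0\le_i v\le_i v_3$ and $v_0(s)=v_3(s)$. So $\Gamma_D(v)(s)=v_0(s)=v(s)$.
- Let $s\in X(\gamma_m)\setminus Q$. By Lemma 8(d), its span lies below $\gamma_n$, so it has no parent in $\mathit{Right}(\gamma_n)$. Hence $v_0\le_i v\le_i v_1$ on its parents. As $v_0(s)=v_1(s)$, we get $\Gamma_D(v)(s)=v_0(s)=v(s)$. The case $s\in X(\gamma_n)\setminus Q$ is symmetric.
- Otherwise the span of $s$ lies between the two gaps. Then $v=v_0$ on $s$ and its parents.

So $v$ is complete. By the position of $\alpha$ and $\beta$, it agrees with $I_{x\cup\alpha\cup\beta}$ on the switches. By (H2), it makes the given atom false. But it takes the value of that atom from $v_0$, $v_1$ or $v_2$, and none of them makes the atom false. ∎

#### Step 3: Cells whose switches stay together

**Lemma 10.** *For each $j\in\{1,\dots,M\}$, some marked cell in the block between $\gamma_{5j-3}$ and $\gamma_{5j-2}$ has all its switches in $\mathit{Right}(\gamma_{5j-5})\cap\mathit{Left}(\gamma_{5j})$.*

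*Proof.* Say that a marked cell of the group is *split at $m$* if, of its leader and some other switch $e$ of the cell, one lies in $\mathit{Left}(\gamma_m)$ and the other in $\mathit{Right}(\gamma_{m+1})$.

Fewer than $2R$ cells are split at any given $m$. To see this, start with $x=E^-$ and treat these cells in turn. By Lemma 3(c), Lemma 9 applies to the two switches and the atom $d_e$. So adding one of the two switches to $x$ changes $\lambda(x)$ on $X(\gamma_m)\cup X(\gamma_{m+1})$. Add that switch and continue. By $(\ast)$, this happens fewer than $2R$ times.

The block has at least $6R$ marked cells. Discard those split at $5j-4$, those split at $5j-2$, and those whose leader is in $X(\gamma_{5j-3})\cup X(\gamma_{5j-2})$. Each of these three classes has fewer than $2R$ members, so some cell remains.

Its leader lies in $\mathit{Right}(\gamma_{5j-3})\cap\mathit{Left}(\gamma_{5j-2})$. Therefore the span of each of its switches has a point below $\gamma_{5j-1}$ and a point above $\gamma_{5j-4}$. If such a span also had a point above $\gamma_{5j}$ or below $\gamma_{5j-5}$, the switch would be in $Q$. This was excluded in Step 2. ∎

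Choose such a cell for each $j$ and call it *site $j$*. The sites occur in increasing order in the program. Write $\mathit{open}_j(c)$, $\mathit{pass}_j(c)$ and $\mathit{close}_j(c)$ for the switches of site $j$, and put $X_j=X(\gamma_{5j})$. The switches of sites $1,\dots,j$ lie in $\mathit{Left}(\gamma_{5j})$, and those of later sites lie in $\mathit{Right}(\gamma_{5j})$.

#### Step 4: Changing one separator $R$ times

We build sets $x_0\subseteq x_1\subseteq\dots\subseteq x_R$, all between $E^-$ and $E^+$. Let $x_0$ consist of $E^-$ and all $\mathit{pass}$ switches of the cells between sites 1 and $M$ that are not sites. Put $p_1=1$ and $\ell_r=(R+2)^{R-r}$.

Stage $r\in\{1,\dots,R\}$ uses the channels of row $r$. For $0\le j\le R$, put $q_{r,j}=p_r+j\ell_r$. Let $y_{r,0}=x_{r-1}$, and for $1\le j\le R$ let

$$y_{r,j}=y_{r,j-1}\cup\{\mathit{open}_{p_r}(r,j)\}\cup\{\mathit{pass}_i(r,j)\mid p_r<i\le q_{r,j}\}.$$

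By $(\ast)$, there is a column $j_r\in\{1,\dots,R\}$ such that

$$\lambda(y_{r,j_r-1})\text{ and }\lambda(y_{r,j_r})\text{ agree on }X_{p_r}.\tag{4}$$

With $c_r=(r,j_r)$, define

$$\begin{aligned}x_r&=y_{r,j_r-1}\cup\{\mathit{pass}_i(c_r)\mid p_r<i<M\}\cup\{\mathit{close}_M(c_r)\},\\ G_r&=\{n\in\mathbb Z\mid q_{r,j_r-1}<n\le q_{r,j_r}\},\\ p_{r+1}&=q_{r,j_r-1}+2.\end{aligned}$$

For $r<R$ we have $2+R\ell_{r+1}\le\ell_r$. Hence $q_{r+1,R}\le q_{r,j_r}$ and $G_{r+1}\subseteq G_r$. Also $q_{1,R}+1=2+R(R+2)^{R-1}<M$. So all sites used above exist, and $n+1<M$ for every $n\in G_1$.

**Lemma 11.** *For every $r\in\{1,\dots,R\}$ and $n\in G_r$, the models $\lambda(x_{r-1})$ and $\lambda(x_r)$ differ on $X_n$.*

*Proof.* Note that $p_r<n$. Put

$$\begin{aligned}x&=y_{r,j_r-1}\cup\{\mathit{pass}_i(c_r)\mid p_r<i\le n\},\\ \alpha&=\{\mathit{open}_{p_r}(c_r)\},\\ \beta&=\{\mathit{pass}_i(c_r)\mid n<i<M\}\cup\{\mathit{close}_M(c_r)\}.\end{aligned}$$

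Then $x\cup\beta=x_r$. By Lemma 3(e), the atoms in the scope of $\mathit{open}_{p_r}(c_r)$ are false in $I_{x\cup\alpha\cup\beta}$. We show that they are not false in $I_y$, where $y$ is either $x\cup\alpha$ or $x\cup\beta$.

Say that a switch is *on* if it belongs to $y$. Define the *checkpoint* of row $s\le r$ to be site $p_{s+1}-1$ if $s<r$, and site $n+1$ if $s=r$. By construction, the cells from site 1 to site $M$ have the following properties.

1. At site 1, only $\mathit{open}$ switches are on. Every $\mathit{open}$ switch that is on lies at a site $p_s$ with $s\le r$ and has row $s$.
2. The checkpoint of row $s$ comes after site $p_s$. In the cells after site $p_s$, up to and including this checkpoint, only $\mathit{pass}$ switches are on.
3. Every switch that is on at the checkpoint of row $s$ has a row smaller than $s$ or has channel $c_s$. If the switch with channel $c_s$ is on there, then all $\mathit{open}$ switches that are on at site $p_s$ have columns smaller than $j_s$.

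For the last assertion, note that $\mathit{open}_{p_s}(c_s)$ is on only when $s=r$ and $y=x\cup\alpha$. In that case $\mathit{pass}_{n+1}(c_r)$ is not on.

Let $U_i=\{z\mid a_{i,z}\text{ is false in }I_y\}$. Let $b$ and $b'$ be the cell numbers of sites 1 and $M$. By property 1 and Lemma 3(d), $U_{b-1}=\emptyset$.

Suppose $U_i\ne\emptyset$ for some $i$ with $b\le i<b'$, and take the least such $i$. Since $U_{i-1}=\emptyset$, the union in Lemma 3(d) for cell $i$ uses only $\mathit{open}$ switches. So cell $i$ is a site $p_s$, and

$$U_i=B_s\cup\{k+z\mid z\in B_j\text{ for some }j\in C\}$$

for a nonempty set $C$ of columns opened at that site.

By property 2 and Lemma 3(d), this set stays unchanged through the checkpoint of row $s$, and it is a union of codes of channels that are on there. By (3), it contains no code from a row smaller than $s$. By property 3, it must therefore equal $W_{c_s}$, and every $j\in C$ satisfies $j<j_s$. But then $B_j\subseteq B_{j_s}$, which contradicts (3). Hence $U_i=\emptyset$ for all $b\le i<b'$, as required.

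Lemma 9 now applies to $x$, $\alpha$, $\beta$ and the gaps $\gamma_{5p_r}$ and $\gamma_{5n}$. We have

$$y_{r,j_r-1}\subseteq x\subseteq x\cup\alpha\subseteq y_{r,j_r}.$$

By (4) and (H1), $\lambda(x)$ and $\lambda(x\cup\alpha)$ agree on $X_{p_r}$. So $\lambda(x)$ and $\lambda(x\cup\beta)=\lambda(x_r)$ differ on $X_n$. Since $\lambda(x_{r-1})\le_i\lambda(x)\le_i\lambda(x_r)$, the lemma follows. ∎

**Proof of Proposition 7.** Choose $n\in G_R$. Then $n$ belongs to every $G_r$. By Lemma 11, the increasing sequence $\lambda(x_0),\dots,\lambda(x_R)$ changes $R$ times on $X_n$. Since $|X_n|<R$, this contradicts $(\ast)$. So every tree decomposition of $D$ has a bag with at least $R$ statements, and $\mathit{tw}(D)\ge R-1=2^k-2$. ∎
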